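# MATCHING BOUNDS ON THE ORDER OF CONVERGENCE TO A REGULAR MINIMAX SOLUTION

Claude

*Autonomous unpublished manuscript*

## Abstract.

We ask how fast any method can converge locally to a regular minimum of the maximum of $m$ functions of $n$ variables. The functions are all active at the minimum and are of class $C^p$ for a fixed finite $p\ge3$. Arithmetic is exact and every evaluation is counted. Let $d=n+1-m$. If an evaluation returns all $m$ functions, the best order of convergence per evaluation is $e^{1/\gamma}$, where, up to factors depending only on $p$, $\gamma$ is $(d+1)/\ln(d+2)$ when gradients are available and $(d^2+m)/\ln(n+1)$ when they are not. If only the largest function is returned, both expressions are multiplied by $m$. As $d\to\infty$ the leading constants are found exactly, provided in the case without gradients that $m=o(d^2)$. The lower bounds hold for convex functions and for randomized methods with unlimited memory. They also show that the classical order $1+(1+o(1))(\ln n)/n$ of the secant method for $n$ equations is asymptotically the best possible for $C^p$ systems.

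## 1. Introduction.

A method for minimizing

$$F(x)=\max_{1\le i\le m}f_i(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

evaluates the problem at a sequence of points, some of which are iterates and some of which serve a line search or a difference formula. When evaluations are expensive, the order of convergence that matters is the one in which all these points are counted.

For $n=1$, Murray and Overton [1] showed that a derivative discontinuity at the minimum need not prevent fast convergence. Their algorithms normally have orders between $1.324$ and $2.732$, depending on the type of minimum and on whether derivatives are used. They assume that each evaluation supplies all the $f_i$. Three questions arise for the $n$-dimensional problems which those algorithms were designed to serve:

(1) What is the best order that any method can achieve?

(2) How much is lost if derivatives are not available?

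(3) How much is lost if only the largest $f_i$ can be seen?

We answer these questions locally, at a regular minimum, for functions of any fixed finite smoothness $p\ge3$. The logarithm of the best order is determined up to constant factors for all $n$ and $m$, and with its exact leading constant in several limits.

Superlinear methods for nondifferentiable functions have been given in various settings by Mifflin and Sagastizábal [2], Lewis and Wylie [3], Charisopoulos and Davis [4], and Gebken and Ulbrich [5]. For smooth systems of equations, the order per evaluation of particular methods was optimized by Brent [6]. In the other direction, Brent, Winograd and Wolfe [7] found the best order for one equation in one unknown. Arjevani, Shamir and Shiff [8] showed that a term $\ln\ln(1/\epsilon)$ is unavoidable for second-order methods. We know of no earlier lower bound which gives the growth of the coefficient of this term with the dimension, even for $m=1$. The lower bounds are the main part of this paper.

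The result is stated in Section 3, together with an algorithm which attains it. The lower bounds are proved in Section 4, and Section 5 applies them to equations.

## 2. Notation.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|$ for the spectral norm, and $A^+$ for the pseudo-inverse. All projectors are orthogonal. An integer $p\ge3$ is fixed, and the $f_i$ are of class $C^p$. Let

$$c(x)=\bigl(f_i(x)-f_m(x)\bigr)_{i<m}.$$

A point $x^*$ is a *regular minimum* of $F$ if:

(i) $c(x^*)=0$, and $A=c'(x^*)$ has rank $m-1$;

(ii) $\sum\lambda_i\nabla f_i(x^*)=0$ for some $\lambda_i>0$ with $\sum\lambda_i=1$;

(iii) $W=\sum\lambda_i\nabla^2f_i(x^*)$ is positive definite on the null space of $A$.

That null space has dimension $d=n+1-m\ge0$. The two types of minimum in [1] correspond to $m=1$ and to $d=0$.

Let $F^0=\max f_i^0$ have a regular minimum $x^0$. We denote by $\mathcal F(F^0,\rho)$ the class of functions (1.1) for which each $f_i-f_i^0$, with its derivatives up to order $p$, is bounded by $\rho$. We consider only small $\rho$. By the implicit function theorem, every member then has a regular minimum $x^*=x^0+O(\rho)$, and (i)–(iii) hold uniformly over the class.

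A *component evaluation* at $x$ returns $f_1(x),\dots,f_m(x)$. A *black-box evaluation* returns $F(x)$ and the smallest index $i$ with $f_i(x)=F(x)$. In the case *with derivatives*, the gradient of each function returned is supplied too. We put

$$\mu=1\ \text{ for component evaluations},\qquad \mu=m\ \text{ for black-box evaluations}.$$

A *method* is any measurable rule, possibly randomized, which chooses the next point from the previous answers. It may depend on $F^0$ and $\rho$. Its arithmetic is exact, and there is no limit on its overhead or memory.

Let $e_N$ be the distance from $x^*$ to the nearest of the first $N$ points evaluated. The *cost* of a run is

$$\gamma=\inf\{g>0:\ e_N\le\exp(-e^{N/g})\text{ for all large }N\},$$

with $\inf\emptyset=\infty$. Thus $e^{1/\gamma}$ is the R-order per evaluation, and $(\gamma+o(1))\ln\ln(1/\epsilon)$ evaluations give accuracy $\epsilon$.

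We call $g$ *attainable* if, for every $F^0$ with a regular minimum and the given $n$ and $m$, there are a $\rho>0$ and a method whose cost on each member of $\mathcal F(F^0,\rho)$ is at most $g$ with positive probability. The *optimal cost* $\gamma^*$ is the infimum of the attainable numbers.

## 3. The Optimal Cost.

The symbol $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $p$.

**Theorem 1.** *For either kind of evaluation the following hold.*

*(a) For all $n\ge1$ and $1\le m\le n+1$,*

$$\gamma^*\asymp\mu\,\frac{d+1}{\ln(d+2)}\quad\text{with derivatives},\qquad \gamma^*\asymp\mu\,\frac{d^2+m}{\ln(n+1)}\quad\text{without derivatives}.$$

*(b) With derivatives, as $d\to\infty$ and uniformly in $m$,*

$$\gamma^*=(1+o(1))\,\frac{\mu d}{\ln d}.$$

*(c) Without derivatives, as $d\to\infty$ with $m=o(d^2)$,*

$$\gamma^*=(1+o(1))\,\frac{\mu d^2}{2\ln d}.$$

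*In addition:*

*(d) For component evaluations without derivatives, with $d=0$ and $n\to\infty$, we have $\gamma^*=(1+o(1))\,n/\ln n$.*

*The upper bounds are achieved by deterministic methods. The lower bounds remain true if only convex $f_i$ are admitted.*

### 3.1. The Algorithm.

Fix an integer $q\ge1$. An iteration begins with a point $x$ and a number $\epsilon\ge|x-x^*|$. Initially $x=x^0$ and $\epsilon=O(\rho)$. The iteration has three parts.

(i) The gradients $\nabla f_i(x^*)$ are estimated by vectors $\hat g_i$ with error $O(\epsilon)$. These give an estimate $\hat A$ of $A$, a matrix $\hat Z$ whose columns are an orthonormal basis of $\ker\hat A$, and the vector $\hat\lambda$ which minimizes $|\sum\hat\lambda_i\hat g_i|$ subject to $\sum\hat\lambda_i=1$. The matrices $\hat Z^T\nabla^2f_i(x^*)\hat Z$ are then estimated with error $O(\epsilon)$, and $\hat R$ is their combination with weights $\hat\lambda_i$. We set $Z=\hat Z$.

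(ii) For $t=1,\dots,q$ we put $\delta=\epsilon^t$ and take two steps, using estimates with error $O(\delta^2)$. First $c(x)$ and $c'(x)Z$ are estimated, and

$$x\leftarrow x-\hat A^+c(x),\qquad Z\leftarrow Z-\hat A^+c'(x)Z, \tag{3.1}$$

both right-hand sides being formed at the old $x$. Then $g=\sum\hat\lambda_iZ^T\nabla f_i(x)$ is estimated, and

$$x\leftarrow x-\hat Z\hat R^{-1}g. \tag{3.2}$$

Step (3.1) is omitted if $m=1$, and (3.2) if $d=0$.

(iii) The number $\epsilon$ is replaced by $C\epsilon^{q+1}$, where $C$ is the constant of Lemma 2 below.

### 3.2. Comments on the Algorithm.

Using one approximate derivative for several steps is an idea of Traub [9] and Shamanskii [10], and its tuning for large $n$ is in [6]. The division into a normal and a tangential step is that of reduced Hessian methods such as [11]. Sampling each $f_i$ in the region where it is largest is also used in [3].

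The correction of $Z$ in (3.1) matters when derivatives are not available. It allows the reduced gradient to be found ever more accurately from differences in only $d$ directions.

### 3.3. Convergence Results.

Two lemmas are needed for the upper bounds. In both, $\epsilon$ is small, and the implied constants depend only on $F^0$ and $q$.

**Lemma 1.** *Part (i) can be done with $\mu(d+1)$ evaluations with derivatives, or $\mu(n+1+d(d+3)/2)$ without. If $x-x^*=O(\delta)$ and $Z$ is bounded, all the $f_i(x)$ and $Z^T\nabla f_i(x)$ can be estimated with error $O(\delta^2)$ from at most $2\mu$ evaluations with derivatives, or $3\mu(2d+1)$ without.*

**Proof.** Consider component evaluations first. With derivatives, part (i) uses the gradients at $x$ and at $x+\epsilon\hat z_a$, where the $\hat z_a$ are the columns of $\hat Z$. Without derivatives, $n+1$ values give the gradients by forward differences with step $\epsilon$. The further points $x+\epsilon\hat z_a$ and $x+\epsilon(\hat z_a+\hat z_b)$, $a\le b$, give the second differences. For the second assertion we use one evaluation with derivatives, or one value and $d$ central differences with step $\delta$.

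For black-box evaluations choose vectors $s_i$ such that

$$s_i^T\nabla(f_i^0-f_j^0)(x^0)=1\qquad(j\ne i).$$

This is possible by condition (i) of Section 2. Given $C_1$, there is a $\Gamma$ such that $f_i$ is the only largest function at $y+\tau s_i$ whenever $|y-x^*|\le C_1\delta$, $\Gamma\delta\le\tau\le3\Gamma\delta$ and $\delta$ is small. A separate $\Gamma$ is chosen, in turn, for each of the finitely many estimates in an iteration.

In part (i) we translate the points used for $f_i$ by $\Gamma\epsilon s_i$. This changes the estimates by $O(\epsilon)$.

For the second assertion let $s=\Gamma\delta s_i$. With derivatives, we use

$$\phi(y)=2\phi(y+s)-\phi(y+2s)+O(\delta^2)$$

for $\phi=f_i$ and $\phi=\nabla f_i$. Without derivatives, we use

$$f_i(y)=3f_i(y+s)-3f_i(y+2s)+f_i(y+3s)+O(\delta^3),$$

which is accurate enough for the central differences. ∎

**Lemma 2.** *At the end of part (ii), $|x-x^*|\le C\epsilon^{q+1}$.*

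**Proof.** We have $\hat\lambda=\lambda+O(\epsilon)$, $A\hat A^+=I+O(\epsilon)$ and $\hat R=\hat Z^TW\hat Z+O(\epsilon)$. Also $\hat R^{-1}$ is bounded. We show by induction that at the start of pass $t$

$$x-x^*=O(\delta),\qquad Z-\hat Z=O(\epsilon),\qquad AZ=O(\min(\epsilon,\delta/\epsilon)).$$

This holds for $t=1$. Since $c(x)=A(x-x^*)+O(\delta^2)$ and $c'(x)=A+O(\delta)$, after (3.1) we have

$$x-x^*=O(\delta),\quad A(x-x^*)=O(\epsilon\delta),\quad Z-\hat Z=O(\epsilon),\quad AZ=O(\delta).$$

Hence $x-x^*=\hat Za+O(\epsilon\delta)$ for some $a=O(\delta)$.

The vector $\sum\hat\lambda_i\nabla f_i(x^*)$ is $A^T$ times a vector of size $O(\epsilon)$. Its product with $Z^T$ is therefore $O(\epsilon\delta)$, and

$$g=Z^TW(x-x^*)+O(\epsilon\delta)=\hat Ra+O(\epsilon\delta).$$

Step (3.2) thus leaves an error $O(\epsilon\delta)$, which completes the induction. ∎

**Proof of the upper bounds in Theorem 1.** Each iteration raises $C^{1/q}\epsilon$ to the power $q+1$, and this number is initially less than one if $\rho$ is small. By Lemma 1 the cost is at most

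$$\mu\,\frac{d+1+4q}{\ln(q+1)}\qquad\text{or}\qquad \mu\,\frac{n+1+d(d+3)/2+6q(2d+1)}{\ln(q+1)},$$

with and without derivatives respectively. The choice $q=\lceil(d+1)/\ln(d+2)\rceil$ gives the first bound in (a), and also (b) and (c). The choice $q=\lceil\sqrt n\,\rceil$ gives the second bound in (a), since $n\le m+d^2$. Finally $q=\lceil n/\ln(n+1)\rceil$ gives (d). ∎

## 4. Lower Bounds.

We shall hide an independent random perturbation in each of a sequence of nested balls. To enter the next ball, a method must solve a linear system very accurately. We begin with a single such system.

### 4.1. The Quadratic Case.

Let $\Xi$ be the Euclidean space of triples $\xi=(Q,b,a)$, with $Q$ a symmetric $\nu\times\nu$ matrix, $b\in\mathbb R^\nu$ and $a\in\mathbb R$. Put

$$P_\xi(w)=\tfrac12w^TQw+b^Tw+a.$$

Fix a vector $b_0$ and a symmetric matrix $H$ with $\|H-I\|\le1/(4\nu)$. For small $\eta>0$ and $|\xi|\le1$, the minimum of $\frac12w^THw+b_0^Tw+\eta P_\xi(w)$ is at

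$$w(\xi)=-M^{-1}(b_0+\eta b),\qquad M=H+\eta Q. \tag{4.1}$$

A *linear procedure* observes finitely many linear functionals of $\xi$, each chosen in the light of the earlier values, and then names a point $\hat w$. The common null space of these functionals is its *unobserved space*.

**Theorem 2.** *For each $\theta\in(0,1/8)$ there are $\nu_0$ and $L$ with the following property. Let $\nu\ge\nu_0$, and consider a linear procedure whose unobserved space has dimension at least $\theta\nu^2$ for every $\xi\in\Xi$. If $\xi$ is uniformly distributed in the unit ball and $\eta\le\eta_0$, then*

$$\Pr\bigl(|\hat w-w(\xi)|<\eta^{L\nu}\bigr)\le C\eta.$$

*Here $C$ and $\eta_0>0$ depend only on $\nu$ and $\theta$.*

The proof rests on three lemmas. The first is a simple form of the strong anticoncentration used by Kane [12].

**Lemma 3.** *Let $\zeta$ be a standard Gaussian vector, and let $R$ be a quotient of polynomials. The probability that the denominator is nonzero at $\zeta$ and $|\nabla R(\zeta)|>|R(\zeta)|/\eta$ is at most $C\eta$, where $C$ depends only on the dimension and the degrees.*

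**Proof.** By the quotient rule it suffices to treat a polynomial, and we may consider one partial derivative at a time. Fix the other variables. For a nonzero polynomial $\phi$ of degree $k$ with roots $z_j$, we have $\phi'(t)/\phi(t)=\sum(t-z_j)^{-1}$. Thus $|\phi'(t)|>|\phi(t)|/\eta$ only if $t$ is within $k\eta$ of some $\operatorname{Re}z_j$. This has probability at most $2k^2\eta$. ∎

We take $\nu\ge4$, so that $\dim\Xi\le\nu^2$. After discarding dependent observations and padding with zero functionals, we may suppose that there are exactly $s=\nu^2$ observations. Let $K_k$ be the common null space of the first $k$. Define

$$T_k:K_k\to\mathbb R^\nu,\qquad T_k(Q',b',a')=Q'w(\xi)+b'.$$

Then $T_{k+1}$ is a restriction of $T_k$. Differentiating (4.1) in a direction $\kappa\in K_k$ gives

$$\partial_\kappa w=-\eta M^{-1}T_k\kappa. \tag{4.2}$$

**Lemma 4.** *Outside an event of probability at most $C\eta$, we have*

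$$|\hat w-w(\xi)|\ge\tfrac12\eta^2\|T_s\|, \tag{4.3}$$

*and the following holds for every $k\le s$. Let $u_1,\dots,u_\nu$ be left singular vectors of $T_k$, with singular values $\sigma_1\ge\dots\ge\sigma_\nu\ge0$. Then for $\kappa\in K_k$ and $\kappa'=(Q',b',a')\in\ker T_k$,*

$$|u_i^TQ'M^{-1}T_k\kappa|\le\eta^{-2}\sigma_i\,|\kappa|\,|\kappa'|. \tag{4.4}$$

**Proof.** The uniform density on the unit ball is bounded by a multiple of the Gaussian density. We may therefore estimate probabilities with $\xi$ Gaussian, restricting attention to $|\xi|\le1$. Given the first $k$ observations, $\xi$ is then a standard Gaussian on a translate of $K_k$. This follows by induction, since each functional is fixed once the earlier values are known.

Represent $T_k$ in orthonormal bases determined by those $k$ observations. On the translate of $K_k$ its minors are rational functions of $\xi$ of bounded degree. By Lemma 3, except with probability $C\eta$, every minor $D$ of every $T_k$ satisfies

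$$|\partial_\kappa D|\le|D|\,|\kappa|/\eta\qquad(\kappa\in K_k). \tag{4.5}$$

For $k=s$ we may require the same of each coordinate of $w(\xi)-\hat w$. With (4.2), this gives (4.3).

Let $\Lambda_j$ be the vector of all $j\times j$ minors of $T_k$. By (4.5),

$$|\partial_\kappa\Lambda_j|\le|\Lambda_j|\,|\kappa|/\eta.$$

Both norms are unchanged by fixed orthogonal changes of basis. We may therefore use singular bases of $T_k$ at the given $\xi$, and assume that $\kappa'$ is one of the basis vectors. Its column is zero at $\xi$ and has derivative $Q'\partial_\kappa w$.

Let $r$ be the rank, so that $|\Lambda_r|=\sigma_1\cdots\sigma_r$. If $i\le r$, take the leading $r\times r$ minor with column $i$ replaced by the column of $\kappa'$. Its derivative has modulus

$$\frac{\sigma_1\cdots\sigma_r}{\sigma_i}\,|u_i^TQ'\partial_\kappa w|.$$

Hence $|u_i^TQ'\partial_\kappa w|\le\sigma_i|\kappa|/\eta$.

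If $i>r$, border the leading minor by row $i$ and the column of $\kappa'$. The derivative has modulus $\sigma_1\cdots\sigma_r|u_i^TQ'\partial_\kappa w|$. It vanishes, because $\Lambda_{r+1}=0$. In both cases (4.2) gives (4.4). ∎

Inequality (4.4) says that uncertainty about $w$ in one direction passes, through the unobserved part of $Q$, to other directions. The next lemma will show that this replaces uncertain directions as fast as the observations remove them.

For a subspace $K$ of $\Xi$, write $Q_\kappa$ for the matrix part of $\kappa\in K$. Define a linear map on symmetric matrices by

$$\Phi(Y)=\sum_\kappa Q_\kappa YQ_\kappa, \tag{4.6}$$

where $\kappa$ runs over an orthonormal basis of $K$. The sum does not depend on the basis.

**Lemma 5.** *There are $\alpha>0$ and $\nu_0$, depending only on $\theta$, such that the following holds if $\nu\ge\nu_0$ and $\dim K\ge\theta\nu^2$. There is a nonempty class of nonzero positive semidefinite matrices, called admissible, with this property. Suppose that a subspace $U$ contains the range of an admissible matrix. Let $P$ be the projector on a subspace of $U$ of codimension at most $\alpha\nu$ in $U$, and let $\bar P$ be a projector with*

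$$\operatorname{tr}\bigl((I-\bar P)\Phi(P)\bigr)\le2\nu. \tag{4.7}$$

*Then the range of $\bar P$ contains the range of an admissible matrix.*

**Proof.** The map $\Phi$ is self-adjoint and preserves positive semidefiniteness. Bessel's inequality gives $\sum_\kappa(u^TQ_\kappa y)^2\le|u|^2|y|^2$. Hence

$$\|\Phi(Y)\|\le\operatorname{tr}Y\le\sqrt\nu\,|Y|\qquad(Y\succeq0). \tag{4.8}$$

For large $\nu$,

$$\operatorname{tr}\Phi(I)=\sum_\kappa|Q_\kappa|^2\ge\dim K-\nu-1\ge\theta\nu^2/2.$$

The largest eigenvalue of $\Phi$ is therefore at least $\theta\nu/2$. It has a positive semidefinite eigenvector $X$, since replacing a symmetric matrix by its absolute value cannot decrease the Rayleigh quotient.

The sum of the squares of the eigenvalues of $\Phi$ is at most

$$\Bigl|\sum_\kappa Q_\kappa\otimes Q_\kappa\Bigr|^2=\sum_{\kappa,\kappa'}(\operatorname{tr}Q_\kappa Q_{\kappa'})^2\le\dim K\le\nu^2,$$

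again by Bessel's inequality. So at most $16/\theta^2$ eigenvalues exceed $\theta\nu/4$ in modulus.

Let $J=\lfloor16/\theta^2\rfloor+1$, and define $\beta$ by $(1-\beta)^J=1/2$. Dividing $[\theta\nu/4,\theta\nu/2]$ geometrically into $J$ parts, we find an $\omega$ in this interval such that no eigenvalue has modulus strictly between $(1-\beta)\omega$ and $\omega$. Let $\Pi$ be the spectral projector of $\Phi$ for the eigenvalues of modulus at least $\omega$.

Call a nonzero $Y\succeq0$ admissible if

$$|Y-\Pi Y|\le|\Pi Y|\qquad\text{and}\qquad\|Y\|\le\frac{8|Y|}{\theta\sqrt\nu}.$$

The eigenvector $X$ is admissible by (4.8). Put $\alpha=(\beta\theta/256)^2$.

Now let $Y$ be admissible, with range in $U$ and $|Y|=1$. Set

$$Y_1=PYP,\qquad Y_2=\Phi(Y_1),\qquad Y_3=\bar PY_2\bar P.$$

We show that $Y_3$ is admissible. The bound on the codimension gives

$$|Y-Y_1|\le2\sqrt{\alpha\nu}\,\|Y\|\le\beta/16.$$

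By (4.8), $\|Y_2\|\le\sqrt\nu$. Since $Y_1\preceq\|Y\|P$, (4.7) gives $\operatorname{tr}((I-\bar P)Y_2)\le16\sqrt\nu/\theta$. Thus, for large $\nu$,

$$|Y_2-Y_3|\le2|(I-\bar P)Y_2|\le2\Bigl(\|Y_2\|\operatorname{tr}\bigl((I-\bar P)Y_2\bigr)\Bigr)^{1/2}\le8\sqrt{\nu/\theta}\le\beta\omega/16.$$

Write $\pi_0=|\Pi Y|$, so that $\pi_0\ge1/\sqrt2$. The last two estimates and the gap in the spectrum give

$$|\Pi Y_3|\ge\omega(\pi_0-\beta/8),\qquad |Y_3-\Pi Y_3|\le\omega\bigl((1-\beta)\pi_0+\beta/8\bigr).$$

The second bound is smaller than the first, so the first condition for admissibility holds. Also $|Y_3|\ge\omega/2\ge\theta\nu/8$ and $\|Y_3\|\le\sqrt\nu$, which gives the second. ∎

**Proof of Theorem 2.** Fix $\xi$ outside the exceptional event of Lemma 4. The rest of the argument is deterministic. Use $K=K_s$ in (4.6), and put $h=\lfloor\alpha\nu\rfloor$, with $\nu_0$ large enough that $h\ge\alpha\nu/2$.

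Let $V(k,t)$ be the span of the left singular vectors of $T_k$ with singular values at least $\eta^t$. We claim that if $V(k,t)$ contains the range of an admissible matrix, then so does $V(k',t+3)$, where $k'=\min(k+h,s)$.

Let $\bar P$ be the projector on $V(k',t+3)$, and let $P$ be the projector on

$$U'=\{v\in V(k,t):\ T_k^+v\in K_{k'}\}.$$

This space has codimension at most $h$ in $V(k,t)$. Each unit vector $v\in U'$ equals $T_{k'}\kappa$ for some $\kappa\in K_{k'}$ with $|\kappa|\le\eta^{-t}$.

Apply (4.4) at time $k'$. For $\kappa'\in\ker T_{k'}$ and each singular vector $u_i$ orthogonal to $V(k',t+3)$, it gives

$$|u_i^TQ_{\kappa'}M^{-1}v|\le\eta|\kappa'|.$$

For small $\eta$ we have $\|I-M^{-1}\|\le1/(2\nu)$, and therefore

$$|(I-\bar P)Q_{\kappa'}P|\le\Bigl(\nu\eta+\frac1{2\nu}\Bigr)|\kappa'|\le\frac{|\kappa'|}{\nu}.$$

Since $K_s\subseteq K_{k'}$, the space $K_s$ has an orthonormal basis with all but at most $\nu$ of its members in $\ker T_{k'}$. Using this basis,

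$$\operatorname{tr}\bigl((I-\bar P)\Phi(P)\bigr)=\sum_\kappa|(I-\bar P)Q_\kappa P|^2\le\nu+1.$$

Lemma 5 now proves the claim.

Initially $V(0,0)=\mathbb R^\nu$, because $T_0(0,b',0)=b'$. Applying the claim $\lceil s/h\rceil$ times, we obtain $V(s,t)\ne\{0\}$ for $t=3\lceil s/h\rceil$. Thus $\|T_s\|\ge\eta^t$, and (4.3) gives $|\hat w-w(\xi)|\ge\eta^{t+3}$. Finally $t+3\le L\nu$ for an $L$ depending only on $\theta$. ∎

### 4.2. The Nondifferentiable Case.

Write $x=(y,v)$, with $y\in\mathbb R^d$ and $v\in\mathbb R^{m-1}$. Put

$$\ell_m(v)=-\frac1m\sum_{i<m}v_i,\qquad \ell_i(v)=\ell_m(v)+v_i\quad(i<m),$$

so that $\sum\ell_i=0$. Let $\chi$ be a smooth function which is supported in the open unit ball and equals one on the ball of radius $1/2$.

Given an exponent $E>1$ and a small $r_0$, put

$$r_{j+1}=r_j^E,\qquad \eta_j=r_j^p.$$

We define two families of random functions. All the parameters $\xi$ below are independent and uniform in the unit ball of $\Xi$.

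*The first family* requires $d\ge1$ and has $\nu=d$. With $w_j=(y-z_j)/r_j$, let

$$f_i(x)=\tfrac12|y|^2+\ell_i(v)+m\sum_{j\ge0}r_j^{p+2}\chi(w_j)P_{\xi_{ij}}(w_j). \tag{4.9}$$

Let $G(y)$ be the gradient of $m^{-1}\sum f_i$, which depends only on $y$.

*The second family* requires $m\ge2$ and has $\nu=m-1$. With $w_j=(v-z_j)/r_j$ and $\xi_j=(Q_j,b_j,a_j)$, let

$$f_i(x)=\tfrac12|x|^2+\ell_i(v)+\sum_{j\ge0}r_j^{p+1}\chi(w_j)(Q_jw_j+b_j)_i, \tag{4.10}$$

the sum being omitted for $i=m$. Let $G(v)=c(x)$, which depends only on $v$.

In each family we call the argument of $G$ the *hidden variable*. Let $G_j$ be the map obtained by keeping only the terms with index less than $j$. The centre $z_j$ is defined recursively as the zero of $G_j$, and $B_j$ is the open ball of radius $r_j$ about it. This zero is unique because $G_j$ is uniformly close to the identity in $C^1$.

By induction, $G_j(z)=H_j(z-z_j)$ on $B_j$, with $H_j$ symmetric. Indeed, on the ball of half the radius, $G_{j+1}/r_j$ equals

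$$H_jw_j+\eta_j\sum_i\nabla P_{\xi_{ij}}(w_j)\qquad\text{or}\qquad H_jw_j+\eta_j\nabla P_{\xi_j}(w_j), \tag{4.11}$$

according to the family. Its zero has $w_j=O(\eta_j)$, so $B_{j+1}$ lies in that smaller ball. Moreover $H_j=I+O(\eta_0)$ uniformly in $j$.

The sums in (4.9) and (4.10) converge in $C^p$, with norm $O(r_0)$. Omitting them gives a function $F^0$ with a regular minimum at the origin. For any small $\rho$, a small enough $r_0$ therefore makes every realization a member of $\mathcal F(F^0,\rho)$, with convex $f_i$.

The hidden variable of $x^*$ is the zero of $G$. In the second family this is condition (i) of Section 2. In the first, stationarity in $v$ forces $\lambda_i=1/m$. This zero is $\lim z_j$, and so it is within $r_j/2$ of $z_j$ for every $j$.

Fix a method. Let $N_j$ be the number of the first evaluation whose hidden variable lies in $B_j$, with $N_j=\infty$ if there is none.

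**Lemma 6.** *For each row of the following table, and $r_0$ sufficiently small,*

$$\Pr(N_{j+1}<N_j+S)\le C\eta_j,$$

*with $C$ independent of $j$. In the first four rows we assume $\nu\ge\nu_0$.*

| Family | Evaluations | $S$ | $E$ |
|---|---|---|---|
| first | with derivatives | $\mu\lfloor(1-2\sqrt\theta)\nu\rfloor$ | $1+pL\nu$ |
| first | without derivatives | $\mu\lfloor(\frac12-\theta)\nu^2\rfloor$ | $1+pL\nu$ |
| second | component, without derivatives | $\lfloor(1-2\sqrt\theta)\nu\rfloor$ | $1+pL\nu$ |
| second | black-box, without derivatives | $\lfloor(\frac12-\theta)\nu^2\rfloor$ | $1+pL\nu$ |
| either | any | $\max(1,\mu-1)$ | $1+2p$ |

**Proof.** Condition on the random choices of the method and on the parameters with index less than $j$. These determine $N_j$ and the run up to the choice of point $N_j$. We may assume that $N_j$ is finite. Until $B_{j+1}$ is entered, terms with index greater than $j$ have no effect, so we omit them.

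Fix $t$ with $0\le t<S$. It suffices to bound the probability that point $N_j+t$ has its hidden variable in $B_{j+1}$. In the coordinate $w_j$, this means that it is within $r_j^{E-1}$ of the zero of (4.11).

For black-box evaluations, fix also a list of $t$ indices. Consider the modified run in which the $t$ intervening evaluations return the functions with these indices, whether or not they are largest. The actual run agrees with one of these $m^t$ modified runs. It is thus enough to bound the probability for each of them. We extend the method in any measurable way to answers which cannot actually occur.

In the first family, some function $f_i$ is returned at most $S/\mu$ times. Condition on the parameters of all the other functions. The modified run is then a linear procedure for $\xi_{ij}$, and the zero of (4.11) has the form (4.1). In the second family the run is a linear procedure for $\xi_j$.

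In the second and fourth rows, each relevant evaluation observes at most one functional. The unobserved space has dimension at least

$$\dim\Xi-(\tfrac12-\theta)\nu^2\ge\theta\nu^2.$$

In the first and third rows, the observations are determined by $P_\xi$ and $\nabla P_\xi$ at $k\le(1-2\sqrt\theta)\nu$ points. The quadratics which vanish, with their gradients, on the affine hull of these points are unobserved. They form a space of dimension at least $(\nu-k)^2/2\ge\theta\nu^2$. Since $r_j^{E-1}=\eta_j^{L\nu}$, Theorem 2 applies in all four rows.

In the last row, one of the perturbed functions is not returned at all. Some coordinate of a vector $b$ in (4.11) is therefore unobserved. With all other parameters fixed, the zero of (4.11) is an affine function of this coordinate, with derivative of norm at least $\eta_j/2$. It lies within $r_j^{E-1}=\eta_j^2$ of a given point only on an interval of length at most $4\eta_j$. Fubini's theorem completes the proof. ∎

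**Proof of the lower bounds in Theorem 1.** The numbers $\eta_j$ are summable. By the Borel–Cantelli lemma, almost surely $N_j\ge jS-O(1)$.

If $N<N_j$, then $e_N\ge r_j/2=\frac12r_0^{E^j}$. It follows that almost surely

$$\gamma\ge S/\ln E.$$

By Fubini's theorem there is a fixed $F$ in the family for which this holds almost surely over the random choices of the method. Since $\rho$ and the method were arbitrary, $\gamma^*\ge S/\ln E$ for every applicable row of the table.

The constants $L$ and $\nu_0$ depend only on $\theta$. Letting $\nu\to\infty$ and then $\theta\to0$ in the first three rows gives (b), (c) and (d), respectively.

For (a), fix $\theta=1/16$, and let $c_p$ denote positive constants depending only on $p$. The last row always gives $\gamma^*\ge c_p\mu$. With derivatives, the first row gives $\gamma^*\ge c_p\mu d/\ln d$ when $d\ge\nu_0$. These two bounds prove the first assertion.

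Without derivatives, the second row gives $\gamma^*\ge c_p\mu d^2/\ln(n+1)$ when $d\ge\nu_0$. The third and fourth give $\gamma^*\ge c_p\mu m/\ln(n+1)$ when $m>\nu_0$. For smaller $d$ or $m$, the corresponding bound follows from $\gamma^*\ge c_p\mu$. Averaging the two bounds proves the second assertion. ∎

## 5. Extension to Systems of Equations.

Consider $n$ equations $c(x)=0$ in $n$ unknowns, where an evaluation returns the vector $c(x)$.

**Corollary.** *Fix $p\ge3$. For every method and every $\rho>0$ there is a map $c$, within $\rho$ of the identity in $C^p$, on which the R-order per evaluation is almost surely at most*

$$1+(1+o(1))\frac{\ln n}{n}\qquad(n\to\infty).$$

*The term $o(1)$ depends only on $n$ and $p$.*

**Proof.** Take the second family with $m=n+1$. A component evaluation determines $c(x)$, so the third row of Lemma 6 applies. As in Section 4.2 it gives $\gamma\ge(1-o(1))n/\ln n$, and the R-order is $e^{1/\gamma}$. ∎

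When its points remain uniformly in general position, the sequential secant method has R-order at least the positive root of $t^{n+1}=t^n+1$ [13, Chapter 11]. This root is $1+(1+o(1))(\ln n)/n$. Hence, on $C^p$ systems, no use of memory or randomization can improve the leading term of the classical rate.

## 6. Concluding Remarks.

At a regular minimum the three questions of Section 1 have simple answers. With all components and their gradients, the cost is governed by the dimension $d$ of the manifold on which the components agree, however large $n$ may be. Losing the gradients multiplies the cost by about $d/2$ when $d$ is large and $m=o(d^2)$. Losing the components multiplies it by a factor of order $m$ in every case. This last factor measures the value of the assumption made in [1]. Since trial points are counted, no steplength algorithm can evade the lower bounds.

The results are local and asymptotic. The algorithm of Section 3 assumes exact arithmetic and good initial information, and it has no global safeguards. The lower bounds hold for each finite $p$, but their constants deteriorate as $p$ grows, so they do not settle the infinitely differentiable or analytic case. The exact optimal order for fixed $n$ and $m$ is also not determined here.
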